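# The smallest error probability of multifold likelihood cross-validation in normal regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

To first order, multifold cross-validation based on the estimative predictive density is an AIC-type criterion whose penalty grows as the training set shrinks. This suggests that leaving out more observations makes model identification more reliable. We determine how far the improvement goes for normal linear regression candidates with unknown variance. The covariates are fixed in number, bounded and in general position. The errors are independent and sub-Gaussian, with densities bounded above and, near zero, bounded below; they need not be normal or identically distributed. Over all non-random training sizes, the smallest probability of a wrong selection is

$$\exp\{-(1+o(1))(\kappa^2n^2\log n/12)^{1/3}\},$$

where $\kappa\ge1$ is explicit in the limiting second moments. This exponent is attained exactly when the training size is asymptotic to $\{3\kappa n/(2\log n)\}^{1/3}$. We also find the optimal exponent for any superpolynomial number of random splits, and show that polynomially many give at most $O(\sqrt{n\log n})$. The obstruction is a single training set that is fitted almost exactly, and a floor on the variance estimate removes it.

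**Keywords:** AIC, cross-validation, error exponent, large deviations, misspecification, predictive density.

## 1 Introduction

Suppose that $n$ observations are available for choosing among finitely many regression models. Leave-$m$-out cross-validation fits each model to $t=n-m$ observations, scores it on the remaining $m$, and averages over the splits. With the logarithm of the fitted density as the score, as in Geisser and Eddy (1979), the average estimates the Kullback-Leibler risk, up to sign and an additive constant.

Vidoni (2015) expands this statistic for independent, possibly non-identically distributed observations, with $t$ of order $n^\gamma$. For a correct model with $d$ parameters, and a range of values of $\gamma$, he obtains the approximation

$$\Psi_{CV(m)}\approx \ell(\widehat\omega;Y)-\frac d2\Big(1+\frac nt\Big), \tag{1.1}$$

where $\ell(\widehat\omega;Y)$ is the maximized loglikelihood. His selection experiments in normal regression use an approximation of this type in place of the exact statistic. They show the probability of correct selection rising with $m$, while values of $m$ close to $n$ are omitted as unstable. This raises two questions: how small can the error probability of the exact procedure be made, and down to which training size does (1.1) describe it?

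The closest earlier results concern the limit of the error probability. For squared-error cross-validation, Shao (1993, 1997) and Zhang (1993) show that consistency requires $m/n\to1$ and identify the penalty in (1.1). Yang (2007) studies consistency for general regression procedures. Rates of convergence are available for penalized criteria; see Shao (1998) and Chambaz (2006). Chakrabarti and Samanta (2008) prove asymptotic optimality for a criterion based on Bayesian predictive densities, and Afendras and Markatou (2019) choose the training size to minimize the variance of the risk estimator. We know of no earlier result giving the error exponent of likelihood cross-validation, or the training size that optimizes it.

Under the assumptions of Section 2.2, and for $\log n\ll t\ll n$, we prove that

$$-\log P(\text{wrong selection})\sim\frac12\min\Big\{t\log\binom nt,\ \frac{\kappa n}t\Big\}. \tag{1.2}$$

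Here $\sim$ means that the ratio tends to one. The second term is the cost of overfitting, whose order could be guessed from (1.1).

The first term has no counterpart in (1.1). If the errors in one training set are all of size about $\binom nt^{-1/2}$, the variance estimate on that set is so small that this split outweighs all the others. Every model containing the relevant covariates is then rejected. The main work is to prove that no other configuration of errors does this more cheaply. Balancing the two terms, and bounding the error probability for the remaining values of $t$, gives the optimal exponent.

Section 2 sets out the framework and Section 3 states the main results. Sections 4 and 5 contain comparisons with other criteria and applications. All proofs are in the Appendix.

## 2 Assumptions and preliminary results

### 2.1 Preliminaries

Let
$$Y_i=x_i^T\beta+e_i,\qquad i=1,\dots,n,$$
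with non-random $x_i\in\mathbf R^p$. The dimension $p$ and the vector $\beta$ are fixed, while $x_i$ and the law of $e_i$ may depend on $n$. A set $\alpha\subseteq\{1,\dots,p\}$ denotes the candidate model in which the $Y_i$ are independent and normal, with a common unknown variance and a mean that is linear in the covariates in $\alpha$.

Let $\alpha_0$ be the support of $\beta$. We call $\alpha$ *overfitted* if $\alpha\supsetneq\alpha_0$ and *underfitted* if $\alpha\not\supseteq\alpha_0$. The family of candidates is fixed. It contains $\alpha_0$, at least one overfitted model and at least one underfitted model.

For a training set $S$ of size $t$, with $p<t<n$, let $\widehat\beta_{\alpha,S}\in\mathbf R^p$ be the least squares estimator under $\alpha$. Let $s_{\alpha,S}$ and $v_{\alpha,S}$ be its mean squared residuals on $S$ and on the complement of $S$. Thus $s_{\alpha,S}$ is the maximum likelihood estimator of the variance. Put
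$$L_{\alpha,S}=\log s_{\alpha,S}+v_{\alpha,S}/s_{\alpha,S}.$$

We write $E^*$ and $P^*$ for averages over all training sets, with the data held fixed, and often drop the index $S$. We write $E_B^*$ for the average over $B$ training sets drawn uniformly, independently of each other and of the data. We set $E^*_\infty=E^*$.

**Definition 2.1** *For $B\in\{1,2,\dots,\infty\}$, the selected model $\widehat\alpha$ maximizes*
$$\Psi_\alpha=-\frac n2\{\log(2\pi)+E_B^*L_\alpha\}, \tag{2.1}$$
*with the same splits for all models and with ties broken arbitrarily. Its error exponent is*
$$\Gamma_n(t,B)=-\log P(\widehat\alpha\ne\alpha_0),$$
*where the probability refers to the data and the splits.*

For $B=\infty$, (2.1) is the statistic $\Psi_{CV(m)}$ of Vidoni (2015, Section 5.1). Finite $B$ gives its Monte Carlo version, in the manner of Picard and Cook (1984) and Burman (1989). The full-sample variance estimator and maximized loglikelihood are denoted by $\widehat\sigma^2_\alpha$ and $\widehat\ell_\alpha=-\frac n2\{\log(2\pi\widehat\sigma_\alpha^2)+1\}$.

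### 2.2 Basic assumptions

Throughout, the following conditions hold for some constant $C_0$ and all large $n$.

**(C1)** $\|x_i\|\le C_0$, and $J_n=n^{-1}\sum x_ix_i^T$ converges to a positive definite matrix $J$. Any $p$ distinct rows of the design matrix form a matrix with smallest singular value at least $n^{-C_0}$.

**(C2)** The $e_i$ are independent and $E\exp(e_i^2/C_0)\le C_0$. They have densities that are at most $C_0$ everywhere and at least $1/C_0$ on $[-1/C_0,1/C_0]$.

**(C3)** $\sum x_iE(e_i)=O(\sqrt n)$, and the following limits exist:
$$\frac1n\sum E(e_i^2)\to\sigma^2,\qquad \frac1n\sum E(e_i^2)x_ix_i^T\to K,\qquad \frac1n\sum \mathrm{var}(e_i)x_ix_i^T\to V.$$

Condition (C1) holds for polynomial regression on an equispaced grid in $[0,1]$. By a union bound and the Borel-Cantelli lemma, it also holds almost surely for an intercept and covariates sampled independently from a bounded density with bounded support. We do not assume that all training sets have nearly the same Gram matrix.

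The errors need not be centred. Every candidate may therefore have a misspecified mean, in which case $\beta$ is the limiting pseudo-true value. Since the densities are bounded, $\sigma^2>0$ and $V$ is positive definite.

For a positive definite matrix $G$, let $G^{[\alpha]}$ be the inverse of its $\alpha\times\alpha$ block, padded with zeros. For overfitted $\alpha$, the matrix $\Pi_\alpha=J^{[\alpha]}-J^{[\alpha_0]}$ is positive semidefinite of rank $|\alpha|-|\alpha_0|$. Define
$$\kappa=\min_{\alpha\text{ overfitted}}\frac{\mathrm{tr}(\Pi_\alpha K)}{\lambda_{\max}(\Pi_\alpha V)},\qquad \Lambda=\log\min\Big\{B,\binom nt\Big\}. \tag{2.2}$$
As $K-V$ is positive semidefinite, $\kappa\ge1$. Equality holds if the errors are centred and some candidate adds exactly one covariate to $\alpha_0$.

The sequences $t$ and $B$ are non-random. Several results concern the regime
$$t/\log n\to\infty,\qquad t/n\to0,\qquad \log B/\log n\to\infty, \tag{2.3}$$
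which allows $B=\infty$ and implies $\Lambda/\log n\to\infty$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 2.3 Expansions on regular training sets

An expansion with an $O_p$ remainder gives no information about very rare events. We need one that holds outside an event of almost exponentially small probability.

Put $z_i=(x_i^T,e_i)^T$, $M=\mathrm{diag}(J,\sigma^2)$ and $c_0=\lambda_{\min}(M)/4$. Call a training set $S$ *regular* if $M_S=t^{-1}\sum_{i\in S}z_iz_i^T$ has smallest eigenvalue at least $c_0$. Let $\mathcal R$ be the family of regular sets.

**Proposition 2.1** *For every positive sequence $a_n=o(n)$ there are events $\mathcal E_n$, with $P(\mathcal E_n^c)\le e^{-a_n}$ for large $n$, such that*
$$\frac1n\sum z_iz_i^T\to M,\qquad \frac1n\sum e_i^2x_ix_i^T\to K$$
*uniformly on $\mathcal E_n$, and*
$$\lim_{H\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal E_n}\ \frac1n\sum e_i^21\{|e_i|>H\}=0. \tag{2.4}$$
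*Moreover, there is $c_1>0$ such that, if $t\to\infty$, then $P^*(\mathcal R^c)\le e^{-c_1t}$ on $\mathcal E_n$ for large $n$.*

**Proposition 2.2** *Let $t\to\infty$ and $t/n\to0$, and put $Z=\sqrt t\,n^{-1}\sum x_ie_i$. The following hold uniformly on $\mathcal E_n$.*

*(i) If $\alpha\supseteq\alpha_0$, then $E^*(L_\alpha1_{\mathcal R})\to1+\log\sigma^2$.*

*(ii) If $\alpha$ is underfitted, then $E^*(L_\alpha1_{\mathcal R})\ge1+\log\sigma^2+c$ for large $n$.*

*(iii) If $\alpha$ is overfitted and $\|Z\|\le\zeta$, with $\zeta$ fixed, then*
$$t\sigma^2E^*\{(L_\alpha-L_{\alpha_0})1_{\mathcal R}\}=\mathrm{tr}(\Pi_\alpha K)-Z^T\Pi_\alpha Z+o(1). \tag{2.5}$$

The penalty in (2.5) involves the uncentred matrix $K$, whereas the fluctuations of $Z$ involve $V$. The same distinction produces the first-order bias that Vidoni (2015) finds for leave-one-out cross-validation under misspecification.

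## 3 Error probabilities of multifold cross-validation

### 3.1 Training sets that are fitted almost exactly

The first result is a lower bound that holds for every number of splits.

**Proposition 3.1** *There is a constant $C$ such that, for all large $n$, all $p<t\le n/2$ and all $B$, the following event has probability at least $\exp(-t\Lambda/2-Ct\log n)$: the selected model is underfitted, and $\Psi_\alpha\le\widehat\ell_\alpha-n^2$ for every candidate $\alpha\supseteq\alpha_0$.*

The converse is less immediate. The splits overlap, so many moderately bad training sets might together have the effect of one very bad set. The next result shows that this is not more likely, on the logarithmic scale. Put
$$\Delta=\max_\alpha\big\{E_B^*(|L_\alpha|1_{\mathcal R^c})+|E_B^*(L_\alpha1_{\mathcal R})-E^*(L_\alpha1_{\mathcal R})|\big\}.$$

**Proposition 3.2** *Under (2.3),*
$$P(\mathcal E_n\cap\{\Delta>1/n\})\le\exp\{-(1-o(1))t\Lambda/2\}+Ce^{-n}.$$

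Together these bounds determine the exponents of underfitting and of a gross failure of the AIC-type approximation.

**Theorem 3.1** *Assume (C1)–(C3), (2.3) and $t\Lambda=o(n)$. Then*
$$-\log P(\widehat\alpha\text{ is underfitted})\sim t\Lambda/2.$$
*Moreover, for every candidate $\alpha\supseteq\alpha_0$ and every $\varepsilon>0$,*
$$-\log P(|\Psi_\alpha-\widehat\ell_\alpha|>\varepsilon n)\sim t\Lambda/2.$$

The penalty in (1.1) is $o(n)$, so the second statement also holds for the remainder in (1.1). The underfitting exponent does not depend on the size of the nonzero coefficients.

### 3.2 The error exponent and its maximum

**Theorem 3.2** *Assume (C1)–(C3) and (2.3). Then*
$$\Gamma_n(t,B)\sim\frac12\min\Big\{t\Lambda,\ \frac{\kappa n}t\Big\}.$$

To optimize over all $t$, we must also treat training sets that contain a fixed fraction of the data. The following is a version of the inconsistency found by Shao (1993) and Zhang (1993), in the form needed here.

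**Proposition 3.3** *If $\liminf t/n>0$, then $\Gamma_n(t,B)=O(\log n)$, uniformly in $B$.*

We can now state the main result. Define
$$t^*=\Big(\frac{3\kappa n}{2\log n}\Big)^{1/3},\qquad t^\circ=\max\Big\{t^*,\Big(\frac{\kappa n}{\log B}\Big)^{1/2}\Big\},$$
so that $t^\circ=t^*$ when $B=\infty$.

**Theorem 3.3** *Assume (C1)–(C3).*

*(i) If $\log B/\log n\to\infty$, and in particular if $B=\infty$, then*
$$\max_{p<t<n}\Gamma_n(t,B)\sim\frac{\kappa n}{2t^\circ}=\min\Big\{\Big(\frac{\kappa^2n^2\log n}{12}\Big)^{1/3},\ \frac12(\kappa n\log B)^{1/2}\Big\}. \tag{3.1}$$
*A sequence $t$ satisfies $\Gamma_n(t,B)\sim\kappa n/(2t^\circ)$ if and only if $t\sim t^\circ$.*

*(ii) If $B$ is bounded by a fixed power of $n$, then $\max_{p<t<n}\Gamma_n(t,B)=O(\sqrt{n\log n})$.*

It follows that Monte Carlo cross-validation can match the best exponent of the complete procedure exactly when
$$\log B\ge(1-o(1))(4\kappa n\log^2n/9)^{1/3}.$$
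The right side is asymptotic to the logarithm of the total number of training sets of size $\lfloor t^*\rfloor$. On the logarithmic scale, therefore, no saving in the number of fits is possible.

## 4 Comments

The ceiling (3.1) comes from the plug-in variance. Three closely related criteria are free of it.

**Proposition 4.1** *Assume (C1)–(C3) and (2.3). Each of the following procedures has error exponent asymptotic to $\kappa n/(2t)$:*

*(a) the procedure (2.1), with $s_{\alpha,S}$ replaced by $\max(s_{\alpha,S},1/n)$;*

*(b) squared-error cross-validation, which minimizes $E_B^*v_\alpha$;*

*(c) provided that $K=\sigma^2J$, maximization of the approximation (1.1), namely $\widehat\ell_\alpha-\frac12(1+n/t)(|\alpha|+1)$.*

With $t=\lceil\log^2n\rceil$, each has an exponent of order $n/\log^2n$, far above (3.1). For $B=\infty$ and within (2.3), the exact statistic has asymptotically the same exponent as these criteria if and only if $\liminf t/t^*\ge1$. Below this size, the approximation (1.1) is more reliable than the statistic it approximates, at least when $K=\sigma^2J$.

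Two ideas used here are familiar elsewhere. The domination of an average by one term is the single big jump principle for heavy tails (Foss, Korshunov and Zachary, 2013). Constraining a variance to prevent a degenerate likelihood is standard for normal mixtures (Hathaway, 1985).

Our results do not cover a data-dependent $t$, a growing $p$, or designs with repeated rows. When $t=O(\log n)$ or $B$ is polynomial, we give only lower bounds on the error probability. The optimum is also asymptotic. For $n=200$ and $\kappa=1$, $t^*$ is below 4, so it is not a practical recommendation at that sample size, and there is no conflict with the tables of Vidoni (2015).

## 5 Applications

### 5.1 Nested normal regression models

Suppose that the errors are independent $N(0,\sigma^2)$ variables. Let the candidates be nested, adding one covariate at a time, with the true model neither the smallest nor the largest. Then (C2) and (C3) follow from (C1), and $\kappa=1$. Since $\log\binom nt\sim t\log(n/t)$ for $t=o(n)$, Theorems 3.2 and 3.3 give the following.

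**Corollary 5.1** *In this setting, under (C1), let $B=\infty$ and $n-m\sim n^\gamma$. Then*
$$-\log P(\widehat\alpha\neq\alpha_0)\sim\begin{cases}\frac12(1-\gamma)\,n^{2\gamma}\log n,&0<\gamma<1/3,\\[2pt] \frac12\,n^{1-\gamma},&1/3\le\gamma<1.\end{cases}$$
*The largest exponent over all $m$ is asymptotic to $(n^2\log n/12)^{1/3}$.*

These constants do not involve $\beta$, $\sigma^2$, $p$ or the design. They are unchanged for centred errors that are non-normal or heteroscedastic, subject to (C2) and (C3), because $\kappa$ is still one.

### 5.2 Relevant covariates missing from every candidate

Keep the same candidates, but let $e_i\sim N(\mu_i,\sigma_0^2)$ with bounded $\mu_i$. Suppose that
$$\sum x_i\mu_i=O(\sqrt n),\qquad \frac1n\sum\mu_i^2\to\sigma_0^2\bar\rho,\qquad \frac1n\sum\mu_i^2x_ix_i^T\to\sigma_0^2\bar\rho J.$$
Here $\bar\rho$ is the limiting noncentrality per observation, corresponding to $\rho/n$ in Vidoni (2015, Section 5.2). Then $V=\sigma_0^2J$ and $K=(1+\bar\rho)V$, so $\kappa=1+\bar\rho$.

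For the identification of $\alpha_0$ by the complete procedure, the optimal training size is thus multiplied by $(1+\bar\rho)^{1/3}$ and the optimal exponent by $(1+\bar\rho)^{2/3}$.

## A Appendix

We begin with two elementary bounds. For a set $T$ of observations, let $X_T$ and $e_T$ be the corresponding parts of the design matrix and the error vector. Put $R_T=\min_b\|e_T-X_Tb\|^2$. This is nondecreasing in $T$, and $s_{\alpha,S}\ge R_S/t>0$ almost surely.

By (C1), $\|\widehat\beta_{\alpha,S}\|\le n^{C_0}\|Y\|$. Also $|\log s|\le s+1/s$. Hence, whenever $\|e\|\le n$,
$$s_{\alpha,S},\,v_{\alpha,S}\le n^C,\qquad |L_{\alpha,S}|\le n^C/s_{\alpha,S}\le n^{C+1}/R_S. \tag{A.1}$$
In particular, (A.1) holds on $\mathcal E_n$ for large $n$.

Next, for $h>0$, define
$$N(h)=\max_{|I|=p}\#\{i\notin I:\ |e_i-x_i^TX_I^{-1}e_I|\le(p+1)h\}.$$
For every integer $k\ge1$,
$$P\{N(h)\ge k\}\le n^{p+k}(Ch)^k,\qquad \#\{S:R_S\le h^2\}\le n^p\binom{N(h)}{t-p}. \tag{A.2}$$
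For the first bound, fix $I$ and $k$ further indices, condition on $e_I$, and use the upper bound on the densities.

For the second, suppose that $R_S\le h^2$. Some $b$ then satisfies $|e_i-x_i^Tb|\le h$ throughout $S$. Following the classical maximal-volume argument, choose $I\subset S$ to maximize $|\det X_I|$. By Cramer's rule, the entries of $x_i^TX_I^{-1}$ lie in $[-1,1]$ for $i\in S$. Therefore
$$|e_i-x_i^TX_I^{-1}e_I|=|(e_i-x_i^Tb)-x_i^TX_I^{-1}(e_I-X_Ib)|\le(p+1)h,\qquad i\in S.$$
So $S$ consists of $I$ and $t-p$ of the indices counted for $I$, which proves the bound.

**Proof of Proposition 2.1.** For each integer $l\ge1$, choose $H_l$ such that $E(e_i^21\{|e_i|>H_l\})\le1/(2l)$ for all $i$. Let $\mathcal E_{n,j}$ be the event that both matrices are within $1/j$ of their limits and that $n^{-1}\sum e_i^21\{|e_i|>H_l\}\le1/l$ for all $l\le j$.

All the summands are independent across $i$ and uniformly subexponential. By (C1), (C3) and Bernstein's inequality, $P(\mathcal E_{n,j}^c)$ decays exponentially in $n$ for fixed $j$, and so is eventually at most $e^{-a_n}$. Take $\mathcal E_n=\mathcal E_{n,j(n)}$, with $j(n)\to\infty$ slowly enough.

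By (2.4) and the boundedness of the $x_i$, we can fix $H$ such that $n^{-1}\sum z_iz_i^T1\{|e_i|\le H\}$ has smallest eigenvalue at least $2c_0$ on $\mathcal E_n$ for large $n$. The truncated summands are bounded. Apply Hoeffding's (1963) inequality for sampling without replacement to each entry. The truncated average over $S$ then has smallest eigenvalue at least $c_0$, except with $P^*$-probability $Ce^{-ct}$. The matrix $M_S$ dominates this truncated average. □

**Proof of Proposition 2.2.** It suffices to argue along an arbitrary sequence of samples belonging to $\mathcal E_n$. All probabilistic statements in this proof refer to $P^*$.

Let $w_\alpha$ be the mean squared residual of $\widehat\beta_{\alpha,S}$ over all $n$ observations. Then $nw_\alpha=ts_\alpha+mv_\alpha$, so
$$L_\alpha=\log s_\alpha+\frac nm\frac{w_\alpha}{s_\alpha}-\frac tm. \tag{A.3}$$
Put $b=\widehat\beta_{\alpha,S}-\beta$. The quantities $s_\alpha$ and $w_\alpha$ are the quadratic forms of $M_S$ and $n^{-1}\sum z_iz_i^T$ at $(-b^T,1)^T$. Consequently
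$$s_\alpha\ge c_0,\qquad w_\alpha/s_\alpha\le C\qquad\text{on }\mathcal R. \tag{A.4}$$

If $\alpha$ is underfitted, then $\|b\|\ge\beta_{\min}=\min_{j\in\alpha_0}|\beta_j|$. Hence, uniformly in $S$,
$$w_\alpha\ge(1-o(1))\{\sigma^2+\lambda_{\min}(J)\beta_{\min}^2\}.$$
The inequality $\log s+a/s\ge1+\log a$ gives $L_\alpha\ge1+\log w_\alpha-t/m$. Since $P^*(\mathcal R)\to1$, this proves (ii).

Now let $\alpha\supseteq\alpha_0$. Put $U=t^{-1/2}\sum_{i\in S}x_ie_i$ and $J_S=t^{-1}\sum_{i\in S}x_ix_i^T$. Since $Z/\sqrt t\to0$,
$$E^*U=Z,\qquad \mathrm{cov}^*(U)=\frac m{n-1}\Big(\frac1n\sum e_i^2x_ix_i^T-\frac{ZZ^T}t\Big)\to K.$$

Split $U-Z$ into two centred sums, according to whether $|e_i|\le H$. For fixed $H$, the first has a bounded fourth moment by Hoeffding's inequality. The second has second moment at most $C_0^2n^{-1}\sum e_i^21\{|e_i|>H\}$. By (2.4), $\|U-Z\|^2$ is uniformly integrable. The same truncation shows that $M_S\to M$ in probability.

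We have $b=t^{-1/2}J_S^{[\alpha]}U$, and hence
$$\begin{aligned}s_\alpha&=\frac1t\sum_{i\in S}e_i^2-\frac1tU^TJ_S^{[\alpha]}U,\\ w_\alpha&=\frac1n\sum_{i=1}^ne_i^2+\frac1t\big\{U^TJ_S^{[\alpha]}J_nJ_S^{[\alpha]}U-2Z^TJ_S^{[\alpha]}U\big\}.\end{aligned} \tag{A.5}$$
Both tend to $\sigma^2$ in probability. On $\mathcal R$ we have $(\log s_\alpha)^2\le C(1+t^{-1}\sum_{i\in S}e_i^2)$. Together with (A.4), this bounds the second moment of $L_\alpha1_{\mathcal R}$, and (i) follows from (A.3).

For (iii), put $D=t(s_{\alpha_0}-s_\alpha)\ge0$. For some $\tilde s$ between $s_\alpha$ and $s_{\alpha_0}$,
$$t(L_\alpha-L_{\alpha_0})=\frac nm\frac{t(w_\alpha-w_{\alpha_0})}{s_\alpha}+D\Big\{\frac nm\frac{w_{\alpha_0}}{s_\alpha s_{\alpha_0}}-\frac1{\tilde s}\Big\}.$$
The expression in braces is bounded on $\mathcal R$ and tends to zero in probability. By (A.5), both $D$ and $t|w_\alpha-w_{\alpha_0}|$ are at most $C(\zeta^2+\|U\|^2)$ on $\mathcal R$, and this bound is uniformly integrable. Since $J^{[\alpha]}JJ^{[\alpha]}=J^{[\alpha]}$, we obtain
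$$E^*\big|t\sigma^2(L_\alpha-L_{\alpha_0})1_{\mathcal R}-(U^T\Pi_\alpha U-2Z^T\Pi_\alpha U)\big|\to0.$$
The mean and covariance of $U$ now give (2.5). □

**Proof of Proposition 3.1.** Condition on the splits. At most $e^\Lambda$ distinct training sets occur, so some set $S_0$ has weight at least $e^{-\Lambda}$ in $E_B^*$. Let $h^2=e^{-\Lambda}n^{-A}$, where the constant $A>2C_0+2$ is chosen below. By (C2), the event
$$\mathcal D=\{|e_i|\le h\text{ for all }i\in S_0\}$$
has probability at least $(2h/C_0)^t\ge\exp(-t\Lambda/2-Ct\log n)$.

Given $\mathcal D$, the errors remain independent, and those outside $S_0$ keep their laws. Put $\delta=n^{-C_0-p-2}$. Consider a set $T=I\cup\{i\}$ of size $p+1$, with $i\notin S_0$. If $R_T\le\delta^2$, then
$$|e_i-x_i^TX_I^{-1}e_I|\le(1+C_0n^{C_0})\delta,$$
and this has conditional probability at most $Cn^{-p-2}$. A union bound and Markov's inequality show that, with conditional probability at least $1/2$,
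$$\|e\|\le n,\qquad R_T>\delta^2\ \text{ for every }T\not\subseteq S_0\text{ with }|T|>p.$$
Assume from now on that these inequalities and $\mathcal D$ hold.

For $S\ne S_0$, every model has $s_{\alpha,S}\ge\delta^2/n$. An underfitted model satisfies the same bound on $S_0$, because for large $n$
$$(ts_{\alpha,S_0})^{1/2}\ge n^{-C_0}\beta_{\min}-\sqrt t\,h\ge\delta.$$
In all these cases (A.1) gives $|L_{\alpha,S}|\le n^{C_2}$, where $C_2\ge1$ does not depend on $A$.

If $\alpha\supseteq\alpha_0$, then $s_{\alpha,S_0}\le h^2$, whereas $v_{\alpha,S_0}\ge R_{S_0^c}/m\ge\delta^2/n$. Using $\log s+v/s\ge1+\log(v/2)+v/(2s)$, we find
$$E_B^*L_\alpha\ge e^{-\Lambda}\frac{\delta^2}{2nh^2}-C\log n-n^{C_2}=\frac12\delta^2n^{A-1}-C\log n-n^{C_2}.$$
Choose $A$ so that this exceeds $n^{C_2+1}$ for large $n$. Every underfitted candidate then beats every candidate containing $\alpha_0$. Finally, $\Psi_\alpha\le-n^3/2$ for $\alpha\supseteq\alpha_0$, while $\widehat\ell_\alpha\ge-Cn\log n$. □

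**Proof of Proposition 3.2.** Fix $\varepsilon\in(0,1)$ and set
$$u=\tfrac14\min(c_1t,\Lambda),\qquad k=\lceil t\Lambda/u\rceil,\qquad h_0=e^{-u},\qquad h_1=e^{-(1-\varepsilon)\Lambda/2}.$$
By (2.3), $u/\log n\to\infty$. Since $\Lambda\le t\log(en/t)$, we also have $4t\le k\le Ct\log(n/t)$.

The first bound in (A.2) shows that $N(h_0)<k$ and $N(h_1)<t-p$, except with probability at most
$$e^{-(1-o(1))t\Lambda}+e^{-(1-\varepsilon-o(1))t\Lambda/2}.$$
Assume these two inequalities and $\mathcal E_n$. By the second bound in (A.2), every training set has $R_S>h_1^2$, and
$$P^*(R_S\le h_0^2)\le\frac{n^p(ek/t)^t}{\binom nt}=\binom nt^{-1+o(1)}\le e^{-(1-o(1))\Lambda}.$$
Here we used that the numerator has logarithm $O\{t\log\log(n/t)\}$, while $\log\binom nt\ge t\log(n/t)$.

Given the data, consider a family of training sets with $P^*$-probability $\pi$. Its relative frequency among $B$ random splits is at most $2\pi+n/B$, except with probability $e^{-n}$. Indeed, its count $F$ satisfies $E(e^F)\le e^{2B\pi}$. For $B=\infty$ the frequency bound is trivial.

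Apply this to $\mathcal R^c$ and to $\{S:R_S\le h_0^2\}$. By (A.1) and $1/B\le e^{-\Lambda}$,
$$\begin{aligned}E_B^*(|L_\alpha|1_{\mathcal R^c})&\le n^C\big\{h_0^{-2}(2e^{-c_1t}+ne^{-\Lambda})+h_1^{-2}(2e^{-(1-o(1))\Lambda}+ne^{-\Lambda})\big\}\\&\le n^C\big\{e^{-2u}+e^{-(\varepsilon-o(1))\Lambda}\big\}.\end{aligned}$$
This tends to zero faster than any power of $n$.

By (A.1) and (A.4), $|L_\alpha|1_{\mathcal R}\le n^C$. For finite $B$, Hoeffding's inequality therefore bounds the second term in $\Delta$ by $n^{-2}$, except with probability $2\exp(-Bn^{-C})\le e^{-n}$ for each model. For $B=\infty$ that term is zero. Since $\varepsilon$ was arbitrary, the result follows. □

**Proof of Theorem 3.1.** Proposition 3.1 gives the lower bounds on both probabilities, since $\log n=o(\Lambda)$.

For the upper bounds, take $a_n=t\Lambda$. By Proposition 3.2, the event $\mathcal E_n\cap\{\Delta\le1/n\}$ fails with probability at most $\exp\{-(1-o(1))t\Lambda/2\}$. On this event, parts (i) and (ii) of Proposition 2.2 exclude underfitting for large $n$. For $\alpha\supseteq\alpha_0$ we also have $E_B^*L_\alpha\to1+\log\sigma^2$ and $\widehat\sigma_\alpha^2\to\sigma^2$ uniformly, so that $\Psi_\alpha-\widehat\ell_\alpha=o(n)$. □

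**Proof of Theorem 3.2.** For fixed $\theta\in\mathbf R^p$, a Taylor expansion of the cumulant generating functions, using (C1)–(C3), gives
$$\frac tn\log E\exp\Big(\frac nt\theta^TZ\Big)=\frac tn\sum\log E\exp(t^{-1/2}\theta^Tx_ie_i)\to\frac12\theta^TV\theta.$$
The linear term is $O(\sqrt{t/n})$ and the cubic remainder is $O(t^{-1/2})$. By the Gärtner-Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Z$ satisfies the large deviation principle with speed $n/t$ and rate function $z^TV^{-1}z/2$.

Put
$$Q(z)=\max_{\alpha\text{ overfitted}}\frac{z^T\Pi_\alpha z}{\mathrm{tr}(\Pi_\alpha K)}.$$
For $r>0$, the rate function has infimum $r\kappa/2$ on both $\{Q>r\}$ and $\{Q\ge r\}$. Hence
$$-\log P\{Q(Z)\ge r\}\sim r\kappa n/(2t). \tag{A.6}$$

Fix $\zeta$ so large that $P(\|Z\|>\zeta)\le e^{-\kappa n/t}$ eventually, and take $a_n=\kappa n/t$. The event $\mathcal G_n=\mathcal E_n\cap\{\Delta\le1/n,\ \|Z\|\le\zeta\}$ then satisfies
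$$P(\mathcal G_n^c)\le3e^{-\kappa n/t}+e^{-(1-o(1))t\Lambda/2}. \tag{A.7}$$

Fix $\varepsilon\in(0,1/2)$. On $\mathcal G_n$ we have $t\Delta\to0$. By Proposition 2.2, for large $n$ the selection on $\mathcal G_n$ is correct if $Q(Z)<1-\varepsilon$ and wrong if $Q(Z)\ge1+\varepsilon$. Thus
$$P\{Q(Z)\ge1+\varepsilon\}-P(\mathcal G_n^c)\le P(\widehat\alpha\ne\alpha_0)\le P\{Q(Z)\ge1-\varepsilon\}+P(\mathcal G_n^c).$$
The right inequality, with (A.6) and (A.7), gives $\Gamma_n\ge\frac12(1-\varepsilon-o(1))\min(t\Lambda,\kappa n/t)$.

For the converse, distinguish two cases. When $t\Lambda\ge(1+2\varepsilon)\kappa n/t$, the subtracted term on the left is negligible, and $\Gamma_n\le(1+\varepsilon+o(1))\kappa n/(2t)$. Otherwise, Proposition 3.1 gives
$$\Gamma_n\le(1+o(1))t\Lambda/2\le\tfrac12(1+2\varepsilon+o(1))\min(t\Lambda,\kappa n/t).$$
Let $\varepsilon\to0$. □

**Proof of Proposition 3.3.** We first record a consequence of Markov's inequality. Given the data, suppose that a function $\xi$ of the training set satisfies, for some overfitted $\alpha$,
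$$\xi\ge L_\alpha-L_{\alpha_0},\qquad \xi\ge-n^C,\qquad E^*\xi\le-1/n. \tag{A.8}$$
The variable $E_B^*\xi+n^C$ is nonnegative and has conditional mean at most $n^C-1/n$. Hence $P(\widehat\alpha\ne\alpha_0\mid Y)\ge n^{-C-1}$ for every $B$. It is therefore enough to verify (A.8) with probability bounded away from zero.

Take $a_n=\sqrt n$. With probability tending to one, $\mathcal E_n$ holds, $n^{-1}\sum e_i^4\le C$, and, by (A.2), $R_S>n^{-4}$ for every $S$. We work on this event, where $|L_{\alpha,S}|\le n^C$ for all $\alpha$ and $S$.

For $\alpha\supseteq\alpha_0$, let $r_i$ be the full-sample residuals and let $x_{i\alpha}$ be the subvector of $x_i$ indexed by $\alpha$. Define
$$f=\frac1t\sum_{i\in S}r_i^2-\widehat\sigma_\alpha^2,\qquad g=\frac1t\sum_{i\in S}x_{i\alpha}r_i.$$
Both are bounded, because $n/t$ is bounded, and both have $E^*$-mean zero. Since $n^{-1}\sum r_i^4\le C$, the variance formula for sampling without replacement gives $E^*(f^2+\|g\|^2)\le Cm/n^2$.

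On $\mathcal R$ we have $s_\alpha=\widehat\sigma_\alpha^2+f+O(\|g\|^2)$ and $w_\alpha=\widehat\sigma_\alpha^2+O(\|g\|^2)$. Substitution in (A.3), with $s_\alpha\ge c_0$, yields
$$L_\alpha=1+\log\widehat\sigma_\alpha^2-\frac tm\frac f{\widehat\sigma_\alpha^2}+O\Big\{\frac nm(f^2+\|g\|^2)\Big\}.$$
As $P^*(\mathcal R^c)\le e^{-c_1t}$, it follows that $E^*L_\alpha=1+\log\widehat\sigma_\alpha^2+O(1/n)$, with a non-random constant.

For overfitted $\alpha$,
$$n(\widehat\sigma_{\alpha_0}^2-\widehat\sigma_\alpha^2)=W^T(J_n^{[\alpha]}-J_n^{[\alpha_0]})W,\qquad W=n^{-1/2}\sum x_ie_i.$$
The mean of $W$ is bounded, and $W-E(W)$ converges in law to $N(0,V)$. The quadratic form therefore exceeds any given constant with probability bounded away from zero. So (A.8) holds for $\xi=L_\alpha-L_{\alpha_0}$ with probability bounded away from zero. □

**Proof of Theorem 3.3.** (i) The function $t^3\log(n/t)$ is increasing for $t\le n/2$ and is asymptotic to $\kappa n$ at $t^*$. If $t\sim t^\circ$, then (2.3) holds, and both $t\log\binom nt$ and $t\log B$ are at least $(1-o(1))\kappa n/t$. Theorem 3.2 gives $\Gamma_n\sim\kappa n/(2t^\circ)$.

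Now take an arbitrary sequence $t$. After passing to subsequences, there are three cases.

First, suppose that $t\le t^\circ$. The definition of $t^\circ$ gives $\Lambda\le(1+o(1))\kappa n/(t^\circ)^2$ and $\log n=o\{n/(t^\circ)^2\}$. By Proposition 3.1,
$$\Gamma_n\le(1+o(1))\frac t{t^\circ}\,\frac{\kappa n}{2t^\circ}.$$

Second, suppose that $t>t^\circ$ and $t/n\to0$. By Theorem 3.2,
$$\Gamma_n\le(1+o(1))\frac{t^\circ}t\,\frac{\kappa n}{2t^\circ}.$$

Third, if $\liminf t/n>0$, Proposition 3.3 gives $\Gamma_n=o(n/t^\circ)$.

Applied to a maximizing sequence, these bounds prove (3.1). They also show that $t\sim t^\circ$ is necessary for attaining it.

(ii) If $t\le\sqrt{n/\log n}$, Proposition 3.1 gives the bound, since $\Lambda=O(\log n)$. Proposition 3.3 covers subsequences with $\liminf t/n>0$. It remains to consider $\sqrt{n/\log n}<t=o(n)$.

Use the proof of Theorem 3.2 for the complete procedure, with $\varepsilon=1/4$. Here $n/t=o\{t\log\binom nt\}$, so the event $\mathcal G_n\cap\{Q(Z)\ge5/4\}$, defined with $B=\infty$, has probability at least $e^{-\kappa n/t}$ for large $n$. On this event there is an overfitted $\alpha$ for which
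$$\xi=(L_\alpha-L_{\alpha_0})1_{\mathcal R}+|L_\alpha-L_{\alpha_0}|1_{\mathcal R^c}$$
satisfies $E^*\xi\le-c/t+2/n\le-1/n$. Thus (A.8) holds. For every $B$ we obtain $\Gamma_n(t,B)\le\kappa n/t+C\log n=O(\sqrt{n\log n})$. □

**Proof of Proposition 4.1.** In (a) and (b), the score of every split is bounded in absolute value by $n^C$ on $\mathcal E_n$. As in the proof of Proposition 3.2, irregular sets have frequency at most $2e^{-c_1t}+n/B$, except with probability $e^{-n}$. Together with Hoeffding's inequality, this shows that the analogue of $\Delta$ is at most $1/n$ on $\mathcal E_n$, except with probability $Ce^{-n}$.

The term involving $t\Lambda$ therefore disappears from (A.7). The two-sided inequality following (A.7) then gives the exponent $\kappa n/(2t)$, once the comparisons in Proposition 2.2 have been checked for $\|Z\|\le\zeta$.

In (a), the score equals $L_\alpha$ on $\mathcal R$ for large $n$, so Proposition 2.2 applies unchanged.

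In (b), $v_\alpha=(nw_\alpha-ts_\alpha)/m$ and $E^*s_\alpha\le\|Y\|^2/n\le C$. By the proof of Proposition 2.2, $E^*(v_\alpha1_{\mathcal R})$ tends to $\sigma^2$ for $\alpha\supseteq\alpha_0$, and eventually exceeds $\sigma^2+c$ otherwise. For overfitted $\alpha$,
$$t(v_\alpha-v_{\alpha_0})=\frac nm\,t(w_\alpha-w_{\alpha_0})+\frac tmD.$$
Hence $tE^*\{(v_\alpha-v_{\alpha_0})1_{\mathcal R}\}$ equals the right side of (2.5).

In (c), the penalty is $o(n)$, so underfitted models lose on $\mathcal E_n$ for large $n$. For overfitted $\alpha$,
$$t(\widehat\sigma_{\alpha_0}^2-\widehat\sigma_\alpha^2)=Z^T(J_n^{[\alpha]}-J_n^{[\alpha_0]})Z.$$
On $\mathcal E_n\cap\{\|Z\|\le\zeta\}$, the criterion for $\alpha_0$ minus that for $\alpha$, multiplied by $2t\sigma^2/n$, is therefore
$$\sigma^2(|\alpha|-|\alpha_0|)-Z^T\Pi_\alpha Z+o(1).$$
When $K=\sigma^2J$, this is again the right side of (2.5), and (A.6) completes the proof. □
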